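# Bayesian Deconvolution without Shape Constraints: When No Bandwidth Makes a Dirichlet Mixture of Normals Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior for a latent density observed with normal measurement errors, when the prior is a Dirichlet process location mixture of normals. At the uniform, beta, gamma and lognormal densities, and at some infinitely differentiable, symmetric and unimodal ones, the $L_1$ distance between a posterior draw and the truth tends to 2, its largest possible value. This happens under every bandwidth prior that has zero in its support. No other choice of bandwidth gives consistency, not even one that uses the truth, and the smooth nonparametric maximum likelihood estimator fails as well.

For compactly supported densities we find the exact boundary. Let $k_0(h)$ be the number of moments of the truth that a normal mixture with bandwidth $h$ can reproduce. A consistent choice of bandwidth exists if and only if $\limsup_{h\to0}hk_0(h)=\infty$. For the densities proportional to $\exp\{-(1-x^2)^{-a}\}$ on $(-1,1)$, this holds if and only if $a>1$.

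**Some Key Words**: Deconvolution; Dirichlet process; Moment problem; Posterior inconsistency; Shape constraints

**Short title**: Inconsistent Deconvolution

## 1 Introduction

Suppose that $W_1,\ldots,W_n$ are independent copies of $W=X+U$, where $X$ has an unknown density $f_0$ and $U$ is an independent normal error with known variance. Kernel deconvolution recovers every $f_0$ in $L_1$ (Devroye, 1989), although the optimal rates over smoothness classes are logarithmic (Carroll and Hall, 1988; Fan, 1991). A standard Bayesian alternative models $f_0$ by a Dirichlet process mixture of normals. We ask whether its posterior also recovers $f_0$.

The question comes from Su, Bhattacharya, Zhang, Chatterjee and Carroll (2020), who constrain the latent density to be symmetric and unimodal and prove consistency in a Wasserstein metric. That metric cannot tell a smooth density from a fine comb of spikes. Their Remark 2 names the obstacle to an $L_1$ theory for unrestricted mixing densities: there is no uniform bound on the distance between the densities in a sieve and their mollified versions. We show that this obstacle reflects an actual failure of the posterior.

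Most posterior theory for deconvolution concerns Wasserstein distances (Nguyen, 2013; Gao and van der Vaart, 2016; Rousseau and Scricciolo, 2024). The statements known to us about the density itself are positive. Theorem 1 of Sarkar, Pati, Mallick and Carroll (2013) asserts that the Dirichlet location mixture of normals attains the minimax $L_p$ rate, $p\ge2$, at every Hölder density with polynomially bounded tails. Donnet, Rivoirard, Rousseau and Scricciolo (2018) give $L_2$ rates through inversion inequalities. Kim and Sen (2026) give rates for the smooth maximum likelihood estimator of Magder and Zeger (1996), when the truth is a normal mixture or satisfies further regularity conditions. The known failures of Dirichlet priors in Diaconis and Freedman (1986) and Miller and Harrison (2013) concern other targets, namely a location parameter and a number of components.

In this article we prove three things.

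* If the support of $f_0$ has an endpoint at which $f_0$ does not vanish extremely fast, posterior draws become asymptotically singular to $f_0$. No bandwidth rule is consistent, and neither is the Magder–Zeger estimator.
* For an arbitrary compactly supported $f_0$, a condition on its moments is necessary and sufficient for some bandwidth rule to be consistent.
* Both cases occur among infinitely differentiable, symmetric, log-concave densities. In particular, the theorem of Sarkar et al. (2013) does not hold in the generality stated, and no Hölder or Sobolev assumption can repair it.

The failure arises because a single bandwidth has to serve the whole density. Near an endpoint, positivity lets the data resolve much finer scales than in the interior, and this forces the bandwidth down. The posterior, however, supplies only about as many substantial atoms as there are moments to be fitted. These are too few for their kernels to overlap. A larger bandwidth does not help, since fewer moments can then be fitted and the number of atoms falls as well.

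The proof builds on two ideas from maximum likelihood for mixtures. For small bandwidths we use a posterior version of the Carathéodory argument of Lindsay (1983). For the other bandwidths we count the zeros of a gradient function by Jensen's formula, as Polyanskiy and Wu (2020) did. We apply this to a misspecified population problem, where the misfit at the endpoint provides the lower bound that Jensen's formula needs.

Section 2 describes the model, Section 3 contains the results, and Section 4 discusses their scope. Supporting proofs are in the Appendix.

## 2 Model Specification

After rescaling, the error variance is 1. Let $\phi_\sigma$ be the $\text{Normal}(0,\sigma^2)$ density and $\phi=\phi_1$, so that $W$ has density $p_0=\phi*f_0$. Given a bandwidth $h>0$, the model is
$$
W_i\mid X_i\sim \text{Normal}(X_i,1);\quad X_i\mid\theta_i\sim \text{Normal}(\theta_i,h^2);\quad \theta_i\mid G\sim G;\quad G\sim \text{DP}(\alpha),
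$$
where the base measure $\alpha$ has finite total mass $m$. The latent and observed densities are
$$
f_{G,h}=\phi_h*G,\qquad p_{G,h}=\phi_s*G,\qquad s^2=1+h^2 .
$$
We write $\Pi_{n,h}$ for the posterior of $G$ at a given $h$.

A *bandwidth rule* is a sequence of probability measures $\pi_n$ on $(0,\infty)$, which may depend on the data and on $f_0$. It produces $\Pi_n(dG,dh)=\Pi_{n,h}(dG)\pi_n(dh)$. If $h$ has a prior independent of $G$, then $\pi_n$ is its marginal posterior and $\Pi_n$ is the usual posterior. Deterministic, cross-validated and empirical Bayes bandwidths are also rules. A rule is *consistent* if $\Pi_n(\|f_{G,h}-f_0\|_1>\eta)\to0$ in probability for every $\eta>0$.

We also consider two point estimators. The first is the mean $\bar f_{n,h}$ of $f_{G,h}$ under $\Pi_{n,h}$. The second is the Magder–Zeger estimator $\hat f_{n,h}=\phi_h*\hat G_{n,h}$, where $\hat G_{n,h}$ maximizes $\prod_i p_{G,h}(W_i)$ over all $G$.

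## 3 Theoretical Analysis

### 3.1 Goal and Background

We first bound the number of places at which the posterior puts the mass of $G$, and then compare that number with $1/h$. The following two conditions are assumed throughout.

**Condition 1.** The measure $\alpha$ has a density bounded below by $c\exp(-|x|^b)$, for some $c>0$ and $b\ge1$.

**Condition 2.** For some $\zeta>0$, $\int|x|^{2+\zeta}f_0(x)dx<\infty$.

Condition 1 allows every normal, Laplace or Student base measure. It is preserved by affine changes of variable, possibly with a larger $b$.

We write $F_0$ for the law and distribution function of $X$, and $P_0$ for probability and expectation under the truth. The variable $Z$ is standard normal and independent of everything else, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ may change from line to line, and $\lesssim$ denotes an inequality up to such a constant. Define
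$$
\mathrm{KL}(G,h)=\int p_0\log\frac{p_0}{p_{G,h}},\qquad
\varepsilon(h)=\inf_G \mathrm{KL}(G,h),\qquad
d^2(G,h)=\int(p_{G,h}-p_0)^2e^{-w^2/2}dw .
$$
Since $\phi\le s\phi_s$, the choice $G=F_0$ gives $\varepsilon(h)\le\log s$.

### 3.2 Posterior Behavior of the Mixing Distribution

For a fixed $A\ge1$, let $\mathrm{res}_N(G)$ be the mass that $G$ retains in $[-A,A]$ once its $N$ heaviest atoms in that interval have been removed.

**Lemma 1.** *There is $C=C(A)$ such that, for $N=\lceil C\log n\rceil$ and every $\eta>0$,*
$$
\Pi_{n,h}\{\mathrm{res}_N(G)>\eta\}\to0
$$
*uniformly over $h\le1$ and over all data sets. The same holds with $N=\lceil C\log n/\log\log n\rceil$, uniformly over data with $\max_i|W_i|\le2(\log n)^{1/2}$.*

**Lemma 2.** *There is $\nu>0$ such that*
$$
\sup_{h\le1}\Pi_{n,h}\{\mathrm{KL}(G,h)>\varepsilon(h)+n^{-\nu}\}\to0
$$
*in probability. With probability tending to one, $\mathrm{KL}(\hat G_{n,h},h)\le\varepsilon(h)+n^{-\nu}$ for all $h\le1$. Moreover, $\{G:\mathrm{KL}(G,h)<\varepsilon(h)+\delta\}$ has positive prior probability for all $\delta>0$ and $h\le1$.*

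The next lemma is the central step. It says that if the model with bandwidth $h$ cannot fit $p_0$ too well, then all nearly optimal mixing distributions concentrate on the same few short intervals.

**Lemma 3.** *Fix $A\ge1$, and suppose that one of the following holds for all small $h$.*

*(i) $\inf_Gd(G,h)\ge\exp(-h^{-\gamma_0})$, where $0<\gamma_0<\gamma<1$. In this case put $N=Ch^{-\gamma}$.*

*(ii) $f_0$ is supported in $[-A+1,A-1]$ and $\varepsilon(h)\ge h^{\kappa/h}$, where $\kappa>0$. In this case put $N=C\kappa/h$.*

*Here $C$ is a suitable absolute constant. Then for all small $h$ there is a nonrandom union $E_h$ of at most $N$ intervals of length $2h^2$ such that, for every $G$,*
$$
G([-A,A]\setminus E_h)\le h^{-CN}\{\mathrm{KL}(G,h)-\varepsilon(h)\}. \tag{1}
$$

Now fix $0<\eta\le1/8$, and choose $A$ with $F_0([-A+1,A-1])\ge1-\eta$. Call $G$ *$K$-clustered at scale $h$* if $G([-A,A]\setminus E)\le\eta$ for some union $E$ of at most $K/h$ intervals of length $2h^2$.

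**Lemma 4.** *(i) There is $K>0$ such that, for all small $h$, every $K$-clustered $G$ satisfies $\|f_{G,h}-f_0\|_1\ge2-8\eta$.*

*(ii) For every $K>0$ there is $c>0$ such that, for all small $h$, every $K$-clustered $G$ satisfies $\|f_{G,h}-f_0\|_1\ge c$.*

Two further facts hold whenever $f_0$ vanishes on a half-line. First, for $h_0>0$, $F_0$ is not a weak limit of mixtures with $h\ge h_0$. Otherwise Lévy's continuity theorem would give $f_0=\phi_{h_0}*G$ for some $G$, and $f_0$ would be positive everywhere. In particular,
$$
\inf_{h\ge h_0}\inf_G\|f_{G,h}-f_0\|_1>0. \tag{2}
$$

Second, let $h$ have a fixed prior with zero in its support. By Lemma 2 and $\varepsilon(h)\le\log s$, every Kullback–Leibler neighborhood of $p_0$ has positive prior mass. Under this hypothesis, the posterior concentrates on weak neighborhoods of $p_0$, and sets of prior mass at most $e^{-n}$ have vanishing posterior mass (Schwartz's theorem; see Ghosal and van der Vaart, 2017, Chapter 6). Dividing characteristic functions shows that the posterior is also weakly consistent for $F_0$. The first fact then gives
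$$
\Pi_n(h\ge h_0)\to0\quad\text{in probability, for every }h_0>0. \tag{3}
$$

### 3.3 Posterior Inconsistency for the Latent Density

**Condition 3.** After a shift and possibly a reflection,
$$
F_0(0)=0,\qquad F_0(t)\ge\exp(-C_0t^{-a})\quad(0<t\le1), \tag{4}
$$
where either $0<a<2/5$, or $f_0$ has compact support and $0<a<1$.

No smoothness or lack of smoothness is required. The uniform, triangular, beta, exponential, gamma, Weibull, half-normal and lognormal densities satisfy (4) for every $a>0$.

Let $k_0(h)$ be the largest $k$ for which some $f_{G,h}$ has the same moments of orders $1,\ldots,k$ as $f_0$. We use it only for compactly supported $f_0$. It is then finite, because the $2k$th moment of $f_{G,h}$ is at least $h^{2k}EZ^{2k}$.

**Lemma 5.** *Suppose that (4) holds for some $a>0$, and let $\beta=(2a+1)/(a+2)$. For every $\gamma_0>4\beta/3$ and all small $h$,*
$$
\inf_Gd(G,h)\ge\exp(-h^{-\gamma_0}).
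$$
*If $f_0$ has compact support, this holds for every $\gamma_0>\beta$, and in addition $k_0(h)\lesssim h^{-\beta}$ as $h\to0$.*

**Theorem 1.** *Under Conditions 1–3, for every $\eta>0$ there is $h_\eta>0$ such that*
$$
\sup_{0<h\le h_\eta}\Pi_{n,h}(\|f_{G,h}-f_0\|_1<2-\eta)\to0\quad\text{in probability}. \tag{5}
$$
*Consequently, the following hold.*

*(a) There is $c>0$ such that $\Pi_n(\|f_{G,h}-f_0\|_1<c)\to0$ in probability for every bandwidth rule.*

*(b) Under any fixed prior on $h$ with zero in its support, $\Pi_n(\|f_{G,h}-f_0\|_1\ge2-\eta)\to1$ in probability for every $\eta>0$.*

Part (b) includes the conjugate inverse gamma prior on $h^2$.

*Proof.* It suffices to prove (5) with $8\eta$ in place of $\eta$, for $\eta\le1/8$. Take $A$ and $K$ as in Lemma 4(i). We have $\beta<1$ when $a<1$, and $4\beta/3<1$ when $a<2/5$. Lemma 5 therefore applies with some $\gamma_0<1$. Choose $\gamma_0<\gamma<\gamma_1<1$, and let $h_\eta$ be small.

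If $(\log n)^{-1/\gamma_1}\le h\le h_\eta$, apply Lemma 3(i). The factor $h^{-CN}$ in (1) is $n^{o(1)}$, uniformly in this range. By Lemma 2, $G([-A,A]\setminus E_h)\le n^{-\nu/2}$ with posterior probability tending to one, uniformly in $h$. The set $E_h$ consists of at most $Ch^{-\gamma}$ intervals.

If $h<(\log n)^{-1/\gamma_1}$, apply Lemma 1. With posterior probability tending to one, all but $\eta$ of the mass in $[-A,A]$ sits on at most $C\log n\le Ch^{-\gamma_1}$ atoms.

In both cases $G$ is $K$-clustered, provided that $Ch_\eta^{1-\gamma_1}\le K$. Lemma 4(i) gives (5). Parts (a) and (b) follow from (2) and (3), respectively. ∎

**Theorem 2.** *Under Conditions 1–3, for every $\eta>0$ there is $h_\eta>0$ such that, with probability tending to one,*
$$
\inf_{0<h\le h_\eta}\|\hat f_{n,h}-f_0\|_1\ge2-\eta,\qquad
\inf_{1/\log n\le h\le h_\eta}\|\bar f_{n,h}-f_0\|_1\ge2-\eta .
$$

Together with (2), this rules out every bandwidth for the Magder–Zeger estimator. For the posterior mean it rules out every $h\ge1/\log n$, including the customary order $(\log n)^{-1/2}$.

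*Proof.* Consider first $h\ge(\log n)^{-1/\gamma_1}$, a range that contains $h\ge1/\log n$. The set $E_h$ in the preceding proof does not depend on $G$, so the posterior mean of $G$ is $K$-clustered. So is $\hat G_{n,h}$, by Lemma 2 and (1). For smaller $h$, Appendix A.3 shows that $\hat G_{n,h}$ has $O(\log n)$ atoms in $[-A,A]$, uniformly in $h$. Lemma 4(i) again applies. ∎

Assuming that $f_0$ is positive everywhere does not restore consistency. The argument is in the spirit of Freedman (1965).

**Corollary 1.** *For each fixed prior on $h$ with zero in its support, there are a strictly positive, infinitely differentiable, symmetric and unimodal $f_0$ and a sequence of sample sizes along which the conclusion of Theorem 1(b) holds.*

*Proof.* Let $u_j$ be the density on $(-j,j)$ proportional to $\exp\{-(1-x^2/j^2)^{-1/2}\}$, and put $f_1=u_1$. Given a finite mixture $f_j$ of these densities, Theorem 1(b) provides $n_j>n_{j-1}$ such that, under $f_j$, the expectation of $\Pi_{n_j}(\|f_{G,h}-f_j\|_1\ge2-1/j)$ exceeds $1-1/j$. Put
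$$
f_{j+1}=(1-w_j)f_j+w_ju_{j+1},\qquad w_j=2^{-j}/n_j .
$$
The limit $f_0$ is a mixture of all the $u_j$ with positive weights, so it has the stated properties. Since $n_j\|f_0-f_j\|_1\le2^{2-j}$, the laws of a sample of size $n_j$ under $f_0$ and under $f_j$ merge in total variation. ∎

**Remark 1.** The shape constraint of Su et al. (2020) excludes this behavior. Distribution functions with mode zero are convex on one half-line and concave on the other. If they converge weakly to $F_0$, their densities converge almost everywhere, and hence in $L_1$ by Scheffé's lemma. A weakly consistent posterior carried by such densities is therefore $L_1$-consistent. The posterior in Theorem 1(b) is also weakly consistent, yet its $L_1$ error tends to 2.

### 3.4 A Necessary and Sufficient Condition

For a compactly supported $f_0$ and a real polynomial $Q$, define
$$
\Lambda_h(Q)=E\,Q(X+\mathrm ihZ)=\sum_{j\ge0}\frac{(-h^2/2)^j}{j!}\int Q^{(2j)}f_0 .
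$$
On polynomials, adding $\mathrm ihZ$ undoes convolution with $\phi_h$. Thus $f_{G,h}$ and $f_0$ share $2k$ moments exactly when $\int QdG=\Lambda_h(Q)$ for all $Q$ of degree at most $2k$. A normalized linear functional on these polynomials that is strictly positive on nonzero squares is represented by a probability measure (Schmüdgen, 2017, Chapter 9). Hence
$$
\Lambda_h(q^2)>0\text{ for all real }q\ne0\text{ of degree at most }k
\quad\Longrightarrow\quad k_0(h)\ge2k. \tag{6}
$$
These are the moment matrices of Lindsay (1989). The related largest removable variance is the heat distance of Curto and di Dio (2021).

**Lemma 6.** *Let $f_0$ have compact support. Parts (i) and (ii) hold for all large $k$ and all $h\le1$, with an absolute constant $C$.*

*(i) If $k_0(h)\ge2k$, then $\varepsilon(h)\le k^{-k/2}$.*

*(ii) If $k_0(h/2)<2k$ and $h\ge k^{-2}$, then $\varepsilon(h)\ge k^{-Ck}$.*

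*(iii) If $h_n\to0$, $\kappa_n\to\infty$ and $\mathrm{KL}(G_n,h_n)\le h_n^{\kappa_n/h_n}$, then $\|f_{G_n,h_n}-f_0\|_1\to0$.*

**Theorem 3.** *Let $f_0$ be any compactly supported density, assume Condition 1, and put $\kappa_0=\limsup_{h\to0}hk_0(h)$.*

*(a) If $\kappa_0<\infty$, there is $c>0$ such that $\Pi_n(\|f_{G,h}-f_0\|_1<c)\to0$ in probability for every bandwidth rule. If $\kappa_0=0$, all conclusions of Theorem 1 hold.*

*(b) If $\kappa_0=\infty$, some fixed prior on $h$ gives a consistent posterior.*

*(c) If $hk_0(h)\to\infty$, every prior $\pi$ with $0<\pi(h<t)\le\exp(-e^{1/t^2})$ for small $t$ is consistent. In this case a deterministic sequence $h_n$ is consistent if and only if $h_n\to0$ and $h_n\log n/\log\log n\to\infty$.*

Thus a consistent rule exists if and only if $\kappa_0=\infty$. This criterion involves neither the base measure nor the error variance.

*Proof.* Let $f_0$ be supported in $[-A+1,A-1]$. Then $\max_i|W_i|\le2(\log n)^{1/2}$ with probability tending to one.

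(a) Fix $\kappa>\kappa_0$. The constants $C_1,\ldots,C_4$ below do not depend on $\kappa$. For small $h$, Lemma 6(ii) with $k=\lceil2\kappa/h\rceil$ gives $\varepsilon(h)\ge h^{C_1\kappa/h}$. Lemma 3(ii) then gives (1) with at most $C_2\kappa/h$ intervals and with a factor at most $h^{-C_3\kappa/h}$. For large $n$, this factor is at most $n^{\nu/2}$ whenever
$$
h\ge\underline h_n=(4C_3\kappa/\nu)\log\log n/\log n .
$$
For these $h$ we use Lemma 2. For $h<\underline h_n$, the second part of Lemma 1 confines all but $\eta$ of the mass in $[-A,A]$ to $C\log n/\log\log n\le C_4\kappa/h$ atoms.

So, uniformly over small $h$, $G$ is $\max(C_2,C_4)\kappa$-clustered with posterior probability tending to one. Lemma 4(ii) and (2) prove the first assertion. If $\kappa_0=0$, we may take $\kappa$ small enough for Lemma 4(i), which gives (5) and its consequences.

(b) and (c). Suppose that
$$
h_n\to0,\qquad h_nk_0(h_n)\to\infty,\qquad h_n\log n/\log\log n\to\infty. \tag{7}
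$$
By Lemma 6(i), $\varepsilon(h_n)+n^{-\nu}\le h_n^{\kappa_n/h_n}$ for some $\kappa_n\to\infty$. By Lemma 6(iii), every sequence $G_n$ with $\mathrm{KL}(G_n,h_n)\le\varepsilon(h_n)+n^{-\nu}$ then has $f_{G_n,h_n}\to f_0$ in $L_1$. In view of Lemma 2, the posterior is consistent uniformly over any ranges of bandwidths on which (7) holds uniformly.

If $\kappa_0=\infty$, choose a sequence of bandwidths tending to zero along which $hk_0(h)\to\infty$. Give them positive prior weights that decrease fast enough for the bound in (c). Under this prior, or any prior in (c), the set $\{h<(\log n)^{-1/2}\}$ has prior mass at most $e^{-n}$, and so has vanishing posterior mass. Combined with (3), this places the posterior of $h$ on ranges satisfying (7).

It remains to prove necessity in (c). By (2), $h_n$ must tend to zero. If $h_n\lesssim\log\log n/\log n$ along a subsequence, Lemmas 1 and 4(ii) exclude consistency. ∎

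The criterion can be evaluated for the classical bump functions.

**Theorem 4.** *Let $f_0(x)\propto\exp\{-(1-x^2)^{-a}\}$ on $(-1,1)$, with $a>0$, and assume Condition 1. Then*
$$
k_0(h)=h^{-(2a+1)/(a+2)+o(1)}\qquad(h\to0).
$$
*A consistent bandwidth rule exists if and only if $a>1$. For $a<1$, the conclusions of Theorems 1 and 2 hold.*

*Proof.* After a shift, $f_0$ satisfies (4), so Lemma 5 gives $k_0(h)\lesssim h^{-\beta}$. This includes the critical case $a=\beta=1$. Appendix A.7 shows that $k_0(h)\ge h^{-\beta'}$ for each $\beta'<\beta$ and all small $h$. Since $\beta>1$ exactly when $a>1$, Theorem 3 gives the dichotomy. For $a<1$, Condition 3 holds. ∎

**Remark 2.** Take $a=1/2$, a normal base measure and an inverse gamma prior on $h^2$. All hypotheses of Theorem 1 of Sarkar et al. (2013) then hold. Since $\|f-f_0\|_1\le2\int_{-1}^1|f-f_0|$ for every density $f$, Theorem 1(b) excludes consistency in every $L_p$, $1\le p\le\infty$.

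## 4 Discussion

A Dirichlet location mixture of normals can be weakly consistent in deconvolution while its draws miss the latent density entirely. For compactly supported densities, the growth of $k_0(h)$ decides whether any choice of bandwidth avoids inconsistency. Features of posterior draws such as modes and peak heights therefore need a justification beyond Wasserstein consistency. A shape constraint rules out the spiky draws found here.

The results are asymptotic, and the relevant scales are powers of $\log n$, so we make no claim about a particular sample size. Theorem 2 does not cover the posterior mean for $h<1/\log n$, or after averaging over $h$, where the spikes may cancel. We have not determined whether the inverse gamma prior is consistent in the case of Theorem 3(c), or whether $2/5$ in Condition 3 can be replaced by 1. Location-scale mixtures and priors on the concentration parameter are also not covered. In a location-scale mixture the bandwidth at an endpoint need not govern the interior, so a different argument would be required.

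## Appendix

### A.1 Proof of Lemma 1

Write $I=[-A,A]$. Call $G$ and $G'$ *$k$-equivalent* if they agree outside $I$ and $\int_I\theta^jdG=\int_I\theta^jdG'$ for $0\le j<k$.

**Lemma A.1.** *Let $\mathcal L\ge0$ be bounded and measurable, with $\mathcal L(G)\le e\mathcal L(G')$ for all $k$-equivalent $G,G'$. Then, under $\mathrm{DP}(\alpha)$,*
$$
E\{\mathcal L(G)\,\mathrm{res}_{2k}(G)^{2k}\}\le e\,\frac{(4m)^k}{k!}\,E\mathcal L(G).
$$

*Proof.* Draw $Y_1,Y_2,\ldots$ independently from $G$, and put
$$
a_N=E\{\mathcal L(G)\,1(Y_1,\ldots,Y_N\text{ are distinct points of }I)\}.
$$
Each of the first $N$ draws is a new point of $I$ with conditional probability at least $\mathrm{res}_N(G)$. Hence $E(\mathcal L\,\mathrm{res}_N^N)\le a_N\le E\mathcal L$.

Let $|w|=\sum_j w_j$ and $\Delta_N=\{w\in[0,1]^N:|w|\le1\}$. The Pólya urn formula and the conjugacy of the Dirichlet process give
$$
a_N=\int_{I^N}\int_{\Delta_N}(1-|w|)^{m-1}\,
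E\mathcal L\Big\{\sum_jw_j\delta_{y_j}+(1-|w|)G_0\Big\}\,dw\,\alpha^N(dy),
$$
where $G_0\sim\mathrm{DP}(\alpha)$. The urn factor $\Gamma(m)/\Gamma(m+N)$ has cancelled the normalizing constant of the $\text{Dirichlet}(1,\ldots,1,m)$ weights.

Take $N=2k$ and fix distinct $y_1,\ldots,y_{2k}$. For each index set $S$ of size $k$, there is a unique vector $u^S(w)$ of signed weights on $\{y_j:j\in S\}$ with the same moments of orders $0,\ldots,k-1$ as $\sum_jw_j\delta_{y_j}$. It equals $w_S$ plus a linear function of $w_{S^c}$, and its entries sum to $|w|$. By Carathéodory's theorem for cones, the regions $\{w:u^S(w)\ge0\}$ cover $\Delta_{2k}$.

On the region indexed by $S$, the integrand is at most $e$ times the integrand of $a_k$ at $(y_S,u^S)$. The map $w\mapsto(u^S,w_{S^c})$ has Jacobian 1 and sends this region into $\Delta_k\times\Delta_k$. Integrating out $w_{S^c}$ and $y_{S^c}$ contributes at most $m^k/k!$. Summing over $S$ gives $a_{2k}\le e\binom{2k}{k}m^ka_k/k!$, which proves the lemma. ∎

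We now apply this to the likelihood. Let $|w|\le B$ and $R\ge2A$. The function $\theta\mapsto\phi_s(w-\theta)/\phi_s(w)$ has modulus at most $e^{BR+R^2/2}$ on the complex circle $|\theta|=R$, and is at least $e^{-BR-R^2/2}$ on $I$. Cauchy's bound for its Taylor remainder shows that, for $k$-equivalent $G,G'$,
$$
p_{G,h}(w)\le\{1+4e^{2BR+R^2}(A/R)^k\}\,p_{G',h}(w). \tag{A.1}
$$

For the second assertion, take $B=2(\log n)^{1/2}$, $R=(\log n)^{1/2}$ and $k=\lceil13\log n/\log\log n\rceil$. The factor in (A.1) is at most $1+1/n$ for large $n$. Lemma A.1 then applies to $\mathcal L(G)=\prod_ip_{G,h}(W_i)$, and Markov's inequality gives
$$
\Pi_{n,h}(\mathrm{res}_{2k}>\eta)\le e(4m/\eta^2)^k/k!\to0. \tag{A.2}
$$

For the first assertion, let $J$ be a fixed bounded interval of positive length. Given $\theta_1,\ldots,\theta_n$, the variable $G(J)$ stochastically dominates a $\text{Beta}\{\alpha(J),m+n-\alpha(J)\}$ variable, and $n$ times the latter converges to a gamma law. Therefore
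$$
\Pi_{n,h}\{G(J)<n^{-2}\}\to0\quad\text{uniformly in }h\text{ and the data}. \tag{A.3}
$$

Let $\mathcal E$ be the event that $G$ gives mass at least $n^{-2}$ to both $[A+1,A+2]$ and $[-A-2,-A-1]$. It is preserved by $k$-equivalence. Take $B=A+2+6\log n$. On $\mathcal E$, for $|w|>B$,
$$
\int_I\phi_s(w-\theta)dG(\theta)\le\phi_s(|w|-A)\le n^{-3}\phi_s(|w|-A-1)\le n^{-1}p_{G',h}(w).
$$
For $|w|\le B$, take $R=2A$ and $k=\lceil C\log n\rceil$ in (A.1). Thus $p_{G,h}\le(1+1/n)p_{G',h}$ everywhere. Apply Lemma A.1 to the likelihood multiplied by $1_{\mathcal E}$. This gives (A.2) with the additional term $\Pi_{n,h}(\mathcal E^c)$, which vanishes by (A.3). ∎

### A.2 Proof of Lemma 2

The infimum $\varepsilon(h)$ is attained. Indeed, $G\mapsto-P_0\log p_{G,h}$ is lower semicontinuous on the vaguely compact set of subprobability measures, by Fatou's lemma. A minimizer has mass one, since normalization would otherwise improve it. Denote it by $G^*$, and put $p^*=p_{G^*,h}$.

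*Prior probability bound.* Let $R\ge2$ be an integer. Partition $\mathbb R$ into $M=2R^3+1$ cells $I_j$, consisting of intervals of length $R^{-2}$ that cover $[-R,R]$ and the complement of $[-R,R]$. Obtain $G^\circ$ from $G^*$ by moving the mass outside $[-R,R]$ to the nearer endpoint. Put $q_j=(1-1/R)G^\circ(I_j)$, and add $1/(2R)$ to the $q_j$ of one cell inside $[-1,1]$.

Suppose that $G(I_j)\ge q_j$ for all $j$. For $|w|\le R$,
$$
p_{G,h}(w)\ge(1-1/R)e^{-2/R}p_{G^\circ,h}(w)\ge(1-1/R)e^{-2/R}p^*(w).
$$
For $|w|>R$, the mass in $[-1,1]$ gives $\log(p^*/p_{G,h})(w)\le Cw^2$. By Condition 2,
$$
\mathrm{KL}(G,h)\le\varepsilon(h)+C(R^{-1}+R^{-\zeta}). \tag{A.4}
$$

Represent $G(I_j)$ as $\Gamma_j/\sum_l\Gamma_l$, with independent $\Gamma_j\sim\text{Ga}\{\alpha(I_j),1\}$, and let $\tau=1/(2RM)$. If $\Gamma_j\in[q_j,q_j+\tau]$ for all $j$, then $\sum_l\Gamma_l\le1$, and so $G(I_j)\ge q_j$. By Condition 1, each of these events has probability at least $c\,\alpha(I_j)\tau^{m+1}\ge\exp(-CR^b)$. Hence (A.4) and $G([-1,1])\ge1/(2R)$ hold on a set of prior mass at least $\exp(-CR^{3+b})$. This proves the last assertion of the lemma.

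*Uniform likelihood bound.* Let $\mathcal P_n$ consist of the densities $p=p_{G,h}$ with $h\le1$ and $\max_{|w|\le1}p(w)\ge n^{-3}$. As in Jiang and Zhang (2009), Jensen's inequality under the conditional law of $\theta$ given $w$ yields
$$
(p'/p)^2(w)\le2\log E\{e^{(w-\theta)^2/(2s^2)}\mid w\}\le-2\log p(w).
$$
So $(-2\log p)^{1/2}$ is 1-Lipschitz, and $|p'/p|(w)\le(6\log n)^{1/2}+1+|w|$ on $\mathcal P_n$.

Let $\mathbb P_n$ be the empirical measure, and let $H_n$ and $H_0$ be the empirical and true distribution functions of $W$. Integration by parts gives
$$
\sup_{p\in\mathcal P_n}|(\mathbb P_n-P_0)\log p|\lesssim(\log n)^{1/2}\int(1+|w|)|H_n-H_0|(w)\,dw .
$$
For $0<\delta\le1/2$ we have $E|H_n-H_0|(w)\le2n^{-\delta}P_0(|W|\ge|w|)^{1-\delta}$. By Condition 2, the integral has expectation $O(n^{-\delta})$ when $\delta$ is small. Thus the supremum is at most $n^{-\nu_1}$ with probability tending to one, for some $\nu_1>0$.

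*Conclusion.* Take $R=\lceil n^{1/(6+2b)}\rceil$. The prior set above lies in $\mathcal P_n$, has mass at least $\exp(-Cn^{1/2})$, and satisfies $\mathrm{KL}\le\varepsilon(h)+n^{-\nu_2}$ for some $\nu_2>0$. Let $\nu<\min(\nu_1,\nu_2,1/2)$. By Bayes' formula, simultaneously for $h\le1$,
$$
\Pi_{n,h}\{p_{G,h}\in\mathcal P_n,\ \mathrm{KL}>\varepsilon(h)+n^{-\nu}\}
\le\exp(-n^{1-\nu}+2n^{1-\nu_1}+n^{1-\nu_2}+Cn^{1/2})\to0 .
$$
The complement of $\mathcal P_n$ is handled by (A.3) with $J=[-1,1]$.

For $\hat p=p_{\hat G_{n,h},h}$, the first-order condition (Lindsay, 1983) states that
$$
\hat D(\theta)=1-n^{-1}\sum_i\phi_s(W_i-\theta)/\hat p(W_i)\ge0, \tag{A.5}
$$
with equality on the support of $\hat G_{n,h}$. Hence $\hat p(W_i)\ge\phi_s(0)/n$, and $\hat p\in\mathcal P_n$ as soon as some $|W_i|\le1$. Comparing its likelihood with that of a member of the prior set gives $\mathrm{KL}(\hat G_{n,h},h)\le\varepsilon(h)+n^{-\nu_2}+2n^{-\nu_1}$. ∎

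### A.3 Proof of Lemma 3

We begin with a standard minimum modulus estimate.

**Lemma A.2.** *Let $D$ be entire, with $|D(z)|\le2e^{|z|^2/2}$. Suppose that $1\le R\le L^{1/2}$ and that $|D(z_0)|\ge e^{-L}$ for some $|z_0|\le R$. Then $D$ has $N'\le CL/\log(2L^{1/2}/R)$ zeros $z_j$ in $|z-z_0|\le4R$, counted with multiplicity, and*
$$
|D(\theta)|\ge e^{-CL}\prod_{j\le N'}\frac{|\theta-z_j|}{4R}\qquad(-R\le\theta\le R).
$$

*Proof.* On $|z-z_0|\le8L^{1/2}$ we have $|D|\le e^{42L}$. Jensen's formula gives $N'\log(2L^{1/2}/R)\le43L$.

Put $H(z)=D(z)\prod_j(z_0-z_j)/(z-z_j)$. On $|z-z_0|=8R$ we have $|H|\le|D|\le e^{42L}$, so the same bound holds inside. The function $42L-\log|H|$ is nonnegative and harmonic on $|z-z_0|<4R$, and is at most $43L$ at $z_0$. By Harnack's inequality it is at most $129L$ on $|z-z_0|\le2R$, a disc that contains $[-R,R]$. ∎

*The gradient function.* Let $\rho=p_0/p^*$, and define
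$$
D(z)=1-\int\rho(w)\phi_s(w-z)dw .
$$
Differentiate $\mathrm{KL}\{(1-t)G^*+t\delta_\theta,h\}$ at $t=0$, using monotone convergence. This shows that $D\ge0$ on the real line. Since $|\phi_s(w-x-\mathrm iy)|=e^{y^2/(2s^2)}\phi_s(w-x)$, the function $D$ is entire and
$$
|D(x+\mathrm iy)|\le2e^{y^2/(2s^2)}. \tag{A.6}
$$
The inequality $-\log u\ge1-u$ gives, for every $G$,
$$
\mathrm{KL}(G,h)-\varepsilon(h)=-P_0\log(p_{G,h}/p^*)\ge\int D\,dG. \tag{A.7}
$$
For $0\le\tau<s$ we have $E\phi_s(u-\mathrm i\tau Z)=\phi_{(s^2-\tau^2)^{1/2}}(u)$. By Fubini's theorem,
$$
\int(\rho-1)(w)\,\phi_{(s^2-\tau^2)^{1/2}}(w-x)\,dw=-E\,D(x+\mathrm i\tau Z). \tag{A.8}
$$
This identity turns the misfit of the model into a lower bound on $D$.

*Case (i).* Completing the square gives
$$
\phi(w-x)e^{-w^2/2}=2^{-1/2}e^{-x^2/4}\phi_{1/\sqrt2}(w-x/2). \tag{A.9}
$$
Use $p^*\le1$, then (A.9), and then (A.8) with $\tau^2=s^2-1/2\le3s^2/4$:
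$$
\begin{aligned}
d^2(G^*,h)&\le\int(\rho-1)(p_0-p^*)e^{-w^2/2}dw\\
&=-2^{-1/2}\int e^{-x^2/4}(f_0-f_{G^*,h})(x)\,ED(x/2+\mathrm i\tau Z)\,dx\\
&\le2\max_{|z|\le R}|D(z)|+Ce^{-cR^2}.
\end{aligned}
$$
The last step uses (A.6) on the part where $|x|>R$ or $\tau|Z|>R/2$. Take $R^2=L=h^{-\gamma}$. Since $\gamma>\gamma_0$, the maximum is at least $e^{-L}$ for small $h$. Lemma A.2 applies, with $N'\le Ch^{-\gamma}$.

*Case (ii).* By (A.8) with $\tau=h$, and by (A.6) on the event $h|Z|>1$,
$$
\varepsilon(h)\le\int(\rho-1)p_0=-ED(X+\mathrm ihZ)\le\max_{|z|\le A}|D(z)|+Ce^{-c/h^2}.
$$
For small $h$, Lemma A.2 applies with $R=A$ and $L=2\kappa h^{-1}\log(1/h)$. The logarithm in its denominator is at least $\tfrac12\log(1/h)$, so $N'\le C\kappa/h$.

In either case, let $E_h$ be the union of the intervals $[\mathrm{Re}\,z_j-h^2,\mathrm{Re}\,z_j+h^2]$. On $[-A,A]\setminus E_h$ we have $D\ge e^{-CL}(h^2/4R)^{N'}\ge h^{-CN}$. Now (1) follows from (A.7). ∎

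*The atom count in Theorem 2.* This is the argument of Polyanskiy and Wu (2020), restricted to a window. The function $\hat D$ in (A.5) satisfies (A.6). Under (4), $\min_iW_i\ge-2(\log n)^{1/2}$ with probability tending to one. At $z_0=-6(\log n)^{1/2}$, the bound $\hat p(W_i)\ge\phi_s(0)/n$ then gives $\hat D(z_0)\ge1-n^{-3}$. Lemma A.2 with $L=R^2=36\log n$ shows that $\hat D$ has $O(\log n)$ zeros in $[-A,A]$, uniformly in $h\le1$.

### A.4 Proof of Lemma 4

Let $V$ be a probability density, and write $V_t(x)=V(x/t)/t$. Choose $M$ with $\int_{|x|>M}V\le\eta$. Choose $\omega>0$ so that sets of Lebesgue measure at most $\omega$ have $F_0$-probability at most $\eta$. Suppose that $\lambda>0$ satisfies $4KM\lambda\le\omega$.

For a $K$-clustered $G$ with associated set $E$, put
$$
S=\{x:|x|\le A-1,\ \mathrm{dist}(x,E)>M\lambda h\}.
$$
For small $h$, $\int_SV_{\lambda h}*G\le2\eta$. The excluded neighborhood of $E$ has measure at most $2K(h+M\lambda)\le\omega$, so $F_0(S)\ge1-2\eta$. Therefore
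$$
\|V_{\lambda h}*G-f_0\|_1\ge2-8\eta. \tag{A.10}
$$
Taking $V=\phi$, $\lambda=1$ and $K=\omega/(4M)$ proves (i).

For (ii), let $V$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$, and take $\lambda=\omega/(4KM)$. Then $V_\lambda=H*\phi$ for a Schwartz function $H$ with integral one, so $V_{\lambda h}*G=H_h*f_{G,h}$. By (A.10),
$$
1\le\|H\|_1\|f_{G,h}-f_0\|_1+\|H_h*f_0-f_0\|_1 .
$$
The last term tends to zero with $h$. ∎

### A.5 Proof of Lemma 5

Write $f=f_{G,h}$, $\tilde f(x)=e^{-x^2/4}f(x)$ and $\tilde f_0(x)=e^{-x^2/4}f_0(x)$. The function $\tilde f$ has integral at most one, and is a mixture of normal densities with variance $(h^{-2}+1/2)^{-1}\ge h^2/2$.

Let $\mathrm{He}_j(u)=E(u+\mathrm iZ)^j$ be the Hermite polynomials. By (A.9),
$$
\int x^j(\tilde f-\tilde f_0)\,dx=2^{(j+1)/2}\int\mathrm{He}_j(\sqrt2w)(p_{G,h}-p_0)(w)e^{-w^2/2}dw .
$$
Since $\mathrm{He}_j(\sqrt2w)^2\le E(2w^2+Z^2)^j$, the Cauchy–Schwarz inequality gives, for $k$ large,
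$$
\Big|\int x^j(\tilde f-\tilde f_0)\,dx\Big|\le3^{j+1}(j!)^{1/2}d(G,h)\le k^kd(G,h)\qquad(0\le j\le k). \tag{A.11}
$$

Put $t=h^{2/(a+2)}$, so that $t^2/h^2=t^{-a}$. In the compact case, let $B\ge1$ be a fixed upper bound for the support. In the general case, let $B=5k^{1/2}$. Let $k$ be the least integer with
$$
k(t/B)^{1/2}\ge(C_0+3)t^{-a}.
$$
Then $k$ is of order $h^{-\beta}$ in the compact case and $h^{-4\beta/3}$ in the general case.

Define $Q(x)=T_k(1-2x/B)^2$, where $T_k$ is the Chebyshev polynomial. We have $Q\le1$ on $[0,B]$. When $B=5k^{1/2}$, we also have $Q(x)^2\le(4x/B)^{4k}\le e^{x^2/4}$ for $x\ge B$. For $x\le-t$, $Q(x)\ge\frac14\exp\{2k(t/B)^{1/2}\}$. By (4), therefore,
$$
\int Q^2\tilde f_0\le1,\qquad \int Q(x-2t)\tilde f_0(x)dx\ge c\exp(6t^{-a}). \tag{A.12}
$$

For a normal variable $Y$ with variance $\tau^2$, a change of measure and the Cauchy–Schwarz inequality give
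$$
EQ(Y-2t)\le e^{2t^2/\tau^2}\{EQ(Y)^2\}^{1/2}.
$$
This is the Gaussian case of the Harnack inequality of Wang (1997). Mixing over the components of $\tilde f$, we obtain
$$
\int Q(x-2t)\tilde f(x)dx\le\exp(4t^{-a})\Big(\int Q^2\tilde f\Big)^{1/2}. \tag{A.13}
$$

For small $h$, (A.12) and (A.13) force one of the polynomials $Q^2$ and $Q(\cdot-2t)$ to have integrals under $\tilde f$ and $\tilde f_0$ that differ by at least 1. Both have degree at most $4k$, and the absolute values of their coefficients sum to at most $C^k$. By (A.11), $d(G,h)\ge C^{-k}(4k)^{-4k}$, which gives the stated lower bounds.

In the compact case, (A.12) and (A.13) also hold without the tildes. Hence $f$ and $f_0$ cannot share $4k$ moments, and $k_0(h)<4k\lesssim h^{-\beta}$. ∎

### A.6 Proof of Lemma 6

Let $f_0$ be supported in $[-A,A]$, with $A\ge1$.

(i) Suppose that $f_{G,h}$ and $f_0$ share $2k$ moments. Expand $\phi(w-x)$ in $x$, and use $\|\phi^{(j)}\|_1\le(j!)^{1/2}$ to bound the remainder. This gives
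$$
\|p_{G,h}-p_0\|_1\le\delta:=2A^{2k}/\{(2k)!\}^{1/2}.
$$
The density $p=(1-\delta)p_{G,h}+\delta\,\phi_s*f_0$ belongs to the model with bandwidth $h$. It satisfies $\|p-p_0\|_1\le3\delta$ and $p_0/p\le2/\delta$. Since $\log u\le(1+\log u)(1-1/u)$ for $u\ge1$,
$$
\varepsilon(h)\le\int_{p_0>p}p_0\log(p_0/p)\le3\delta\{1+\log(2/\delta)\}\le k^{-k/2}.
$$

(ii) By (6), there is a real polynomial $q$ of degree at most $k$ with $\Lambda_{h/2}(q^2)\le0$. Normalize it so that its largest coefficient has modulus 1. Put $S(w)=E\,q\{w+\mathrm i(1+h^2/4)^{1/2}Z\}^2$ and $\sigma^2=3h^2/4$. Then
$$
\int Sp_0=\Lambda_{h/2}(q^2)\le0,\qquad \int S(w)\phi_s(w-\theta)dw=E\,q(\theta+\sigma Z)^2 .
$$

Expand $q(x)=\sum_jc_j\mathrm{He}_j\{(x-\theta)/\sigma\}$, so that the last expectation equals $\sum_jc_j^2j!$. When $|\theta|\le k$ and $h\ge k^{-2}$, these basis polynomials have coefficients of modulus at most $k^{Ck}$. The normalization of $q$ therefore forces $Eq(\theta+\sigma Z)^2\ge k^{-Ck}$.

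Fix $G$, and put $\Delta=\|p_{G,h}-p_0\|_1+e^{-k^2/4}$. For large $k$,
$$
G(|\theta|>k)\le2\int_{|w|>k}p_{G,h}\le2\Delta .
$$
Let $p$ be the convolution of $\phi_s$ with the restriction of $G$ to $[-k,k]$, so that $\|p-p_0\|_1\le3\Delta$. If $\Delta\le1/4$, then
$$
\tfrac12k^{-Ck}\le\int S(p-p_0)\le(3\Delta)^{1/2}\Big\{\int S^2(p+p_0)\Big\}^{1/2}\le\Delta^{1/2}k^{Ck}.
$$
In every case $\Delta\ge k^{-Ck}$. The term $e^{-k^2/4}$ is negligible in comparison, and Pinsker's inequality completes the proof.

(iii) Drop the subscript $n$. Fix $M>0$, and let $k=2\lceil M/h\rceil$. Both observed densities are bounded by $1/2$, so
$$
d^2(G,h)\le2\int(p_{G,h}^{1/2}-p_0^{1/2})^2\le2\,\mathrm{KL}(G,h).
$$
Eventually this is at most $k^{-4k}$. By (A.11), the moments of $\tilde f$ and $\tilde f_0$ up to order $k$ differ by at most $k^{-k}$. Since $k$ is even, Taylor's formula bounds the difference between their Fourier transforms, on $|t|\le k/(6A)$, by
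$$
e^kk^{-k}+\{k/(6A)\}^k(2A^k+1)/k!\le4\cdot2^{-k}.
$$

Take the band-limited density $V$ of Appendix A.4, and let $u=6A/k$. Fourier inversion gives $\|V_u*(\tilde f-\tilde f_0)\|_\infty\to0$. Also $\|V_u*\tilde f_0-\tilde f_0\|_1\to0$. Finally, $\|\tilde f'\|_1\le C/h$ implies $\|V_u*\tilde f-\tilde f\|_1\le Cu/h\le C/M$.

It follows that $\limsup\int_{-A}^A|f-f_0|\le C/M$. Since $M$ is arbitrary and $\|f-f_0\|_1\le2\int_{-A}^A|f-f_0|$, the result follows. ∎

### A.7 The Lower Bound in Theorem 4

Let $v(x)=(1-x^2)^{-a}$ and $u=e^{-v}$ on $(-1,1)$, with $u=0$ elsewhere. Fix $0<\beta'<\beta$, and choose $\gamma$ with $2a\beta'/(2a+1)<\gamma<2a/(a+2)$. Put
$$
k=\lceil h^{-\beta'}\rceil,\qquad t=k^{-2/(2a+1)},\qquad J=\lceil h^{-\gamma}\rceil .
$$
As $h\to0$,
$$
k^2h^2/t\le kt^{1/2}=t^{-a}=o(J),\qquad h^2J^{1+2/a}\to0. \tag{A.14}
$$
By (6), it suffices to show that $\Lambda_h(Q)>0$ for every polynomial $Q\ge0$ of degree at most $2k$ whose maximum on $I=[-1+t,1-t]$ equals 1. All estimates below are uniform in $Q$.

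*Polynomial bounds.* The Bernstein–Walsh inequality gives $|Q(z)|\le\exp\{Ck\,\mathrm{dist}(z,I)^{1/2}\}$ for complex $z$. Using $(t+|y|)^{1/2}\le t^{1/2}+|y|t^{-1/2}$ and (A.14), we get
$$
\sup_{|x|\le1,\ 0\le\xi\le h}E|Q(x+\mathrm i\xi Z)|\le e^{o(J)}. \tag{A.15}
$$
Markov's inequality for polynomials gives $\max_I|Q'|\le Ck^2$. Hence $Q\ge1/2$ on a subinterval of $I$ of length $ck^{-2}$.

*Truncating the backward heat series.* Corrections of the following kind, with a fixed number of terms, are familiar from Shen, Tokdar and Ghosal (2013). Define
$$
g_j=(-h^2/2)^ju^{(2j)}/j!,\qquad g=\sum_{j<J}g_j .
$$
Write $\delta=1-|x|$. There is $c_0>0$ such that, on the disc $|z-x|\le c_0\delta$,
$$
|v(z)-v(x)|\le v(x)/2,\qquad|v'(z)|\le C\delta^{-a-1},\qquad|v''(z)|\le C\delta^{-a-2}.
$$
Cauchy's estimate gives $|u^{(2j)}(x)|\le(2j)!(c_0\delta)^{-2j}e^{-v(x)/2}$. Also $\delta^{-2j}e^{-v(x)/4}\le(Cj)^{2j/a}$. By (A.14), for small $h$,
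$$
|g_j(x)|\le(Ch^2j^{1+2/a})^je^{-v(x)/4}\le e^{-j}e^{-v(x)/4}\qquad(0\le j\le J). \tag{A.16}
$$
Apply Taylor's formula in the variable $h^2$ and integrate by parts. For some $\xi\in[0,h]$,
$$
\Lambda_h(Q)\int u=\int Qg+\int EQ(x+\mathrm i\xi Z)\,g_J(x)dx\ge\int Qg-e^{-J+o(J)}. \tag{A.17}
$$

*Approximate positivity.* We claim that, for small $h$,
$$
g(x)\ge\tfrac12e^{-2v(x)}-e^{-cJ}\qquad(|x|<1). \tag{A.18}
$$
If $\delta\le J^{-1/a}$, then $v(x)\ge2^{-a}J$, and the claim follows from (A.16).

Otherwise put $r=c_0J^{-1/a}/2$. On the disc $|z-x|\le2r$ we have $|u|\le1$. By (A.14), uniformly on these discs,
$$
h^2|v'|=o(r),\qquad h^2|v''|=o(1),\qquad Jh^2/r^2=o(1).
$$
Let $T$ be the Taylor polynomial of $u$ at $x$ of degree $2J-1$, so that $g(x)=ET(x+\mathrm ihZ)$. Its $j$th coefficient has modulus at most $(2r)^{-j}$. Thus $|(T-u)(x+\mathrm iy)|\le2\cdot4^{-J}$ for $|y|\le r$, and $|T(x+\mathrm iy)|\le2(|y|/r)^{2J}$ for $|y|>r$. Since $E(hZ/r)^{2J}\le(2Jh^2/r^2)^J\le4^{-J}$,
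$$
g(x)=\frac1{\mathrm i\sqrt{2\pi}\,h}\int_{x-\mathrm ir}^{x+\mathrm ir}e^{\Phi(z)}dz+O(4^{-J}),\qquad
\Phi(z)=\frac{(z-x)^2}{2h^2}-v(z).
$$

By the intermediate value theorem, there is a real $x^*=x+o(r)$ with $\Phi'(x^*)=0$. Move the vertical segment so that it passes through $x^*$. The two horizontal sides contribute $O\{(r/h)e^{-r^2/(4h^2)}\}=O(e^{-J})$. On the new segment,
$$
\Phi(x^*+\mathrm iy)=\Phi(x^*)-\{1+o(1)\}y^2/(2h^2),
$$
with a uniform, possibly complex, $o(1)$ term. Because $r/h\to\infty$, this segment contributes $\{1+o(1)\}e^{\Phi(x^*)}$. Finally, $\Phi(x^*)\ge-v(x^*)\ge-2v(x)$, and taking real parts proves (A.18).

On $I$ we have $v\le t^{-a}$. Combining the polynomial bounds with (A.17) and (A.18),
$$
\Lambda_h(Q)\int u\ge ck^{-2}\exp(-2t^{-a})-e^{-cJ+o(J)} .
$$
The right side is positive for small $h$, since $t^{-a}+\log k=o(J)$. Hence $k_0(h)\ge2k\ge h^{-\beta'}$. ∎
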